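# The hardness of attraction radii in binary Hopfield nets has a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Floréen and Orponen showed that the attraction radius of a stable vector in an $n$-node binary Hopfield network is NP-hard to compute, and NP-hard to approximate within a factor $n^{1-\epsilon}$ for any fixed $\epsilon>0$. Their results cover synchronous and asynchronous updating, and in the synchronous case already the two-step radius. We derive all of them from a single two-layer network with three nonzero weight values and one threshold. The only hardness result used is the NP-completeness of Independent Set.

---

A *Hopfield network* [6] on $n$ nodes is given by integer *weights* $w_{ij}$, with $w_{ij}=w_{ji}$ and $w_{ii}=0$, and integer *thresholds* $t_i$. Node $i$ has a state $x_i\in\{0,1\}$ and is *active* if $x_i=1$. Updating the node makes it active if its *input* $\sum_j w_{ij}x_j$ is at least $t_i$, and inactive otherwise. A vector of states is *stable* if no update changes it. (To obtain the model with states $\pm1$, replace $x_i$ by $2x_i-1$ and $t_i$ by $2t_i-\sum_j w_{ij}$. This preserves the weights, the dynamics and all Hamming distances.)

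A step of a *synchronous* network updates all nodes at once. An *asynchronous* network updates them one at a time, in an order in which every node occurs infinitely often. Every asynchronous computation converges to a stable vector [6].¹

The *attraction radius* of a stable vector $u$ is the largest $r\le n$ such that every computation starting within Hamming distance $r$ of $u$ converges to $u$. The *$s$-step* radius of a synchronous network is defined in the same way, with convergence required within $s$ steps. Floréen and Orponen [3] proved that the one-step radius is easy to compute, while the two-step and unrestricted radii are hard even to approximate. They reduce from SAT, using four groups of nodes, two of them replicated. Their approximation bound passes through Min Ones and a theorem of Halldórsson [5], and for asynchronous networks they sketch a larger construction. Here one network serves all three purposes. Either it sends *every* vector to zero in two synchronous steps, or it has a second stable vector close to zero. (Related earlier results are the NP-hardness of computing the size of an attraction domain [2] and of detecting a second stable vector [8]; see the survey [11]. The latter alone does not settle the synchronous case, where cycles and the number of steps must also be controlled.)

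For completeness we first recall the tractable case, with the argument of [3].

**Theorem 1** *The one-step attraction radius of a stable vector $u$ in a synchronous network can be computed in polynomial time.*

**Proof** Flipping coordinate $j$ of $u$ changes the input of node $i$ by $w_{ij}(1-2u_j)$. Over all vectors at distance $d$ from $u$, the extreme inputs of node $i$ therefore come from the $d$ smallest and the $d$ largest of these $n$ changes. All these vectors go to $u$ in one step exactly when, for each $i$, both extremes give node $i$ the state $u_i$. The radius is one less than the first $d$ for which this test fails, or $n$ if it never fails. □

For the hardness results we use Independent Set: given a graph $G$ on the vertices $1,\dots,m$ and an integer $k$ with $1\le k\le m$, decide whether $G$ has $k$ pairwise nonadjacent vertices. This problem is NP-complete [4].

**Theorem 2** *The question "Does a given stable vector of a given synchronous network have attraction radius below a given number $d$?" is NP-hard. So is the same question for the $s$-step radius, for every $s\ge2$.*

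**Proof** Given $G$ and $k$, take $n=2m$ nodes, arranged in two layers $a_1,\dots,a_m$ and $b_1,\dots,b_m$, and let

- the weight between $a_i$ and $b_j$ be $1+m$ if $i=j$, be $1-m$ if $i$ and $j$ are adjacent in $G$, and be $1$ otherwise;
- all weights within a layer be $0$; and
- all thresholds be $m+k$.

Write a state vector as a pair $(X,Y)$ of vertex sets, listing the active nodes of the two layers. The vector $u=(\emptyset,\emptyset)$ is stable, since the thresholds are positive.

Suppose that $X$ is the active set of one layer. Then the input of the $i$th node of the other layer is

$$|X|+m\,[i\in X]-m\cdot(\text{number of neighbors of } i \text{ in } X),$$

where $[i\in X]$ is $1$ if $i\in X$ and $0$ otherwise. If $i$ lies in $X$ and has no neighbor in $X$, the input is $|X|+m$, which reaches the threshold exactly when $|X|\ge k$. In all other cases the input is at most $|X|\le m$, below the threshold. Hence a synchronous step maps $(X,Y)$ to $(g(Y),g(X))$, where

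$$g(X)=\begin{cases}\{\,i\in X : i \text{ has no neighbor in } X\,\} & \text{if } |X|\ge k,\\[2pt] \emptyset & \text{if } |X|<k.\end{cases}$$

1. Suppose that $G$ has no independent set of size $k$. Every set $g(X)$ is independent, so $|g(X)|<k$ and $g(g(X))=\emptyset$. Thus every vector reaches $u$ in two steps, and each of the radii in the theorem equals $n$.

2. Suppose that $S$ is an independent set of size $k$. Then $g(S)=S$, so $(S,S)$ is a stable vector at distance $2k$ from $u$. Thus each of the radii is less than $2k$.

Since $2k\le n$, the radius is below $d=2k$ if and only if $G$ has an independent set of size $k$. □

The gap between $2k$ and $n$ also gives the approximation bound. As in [3], an algorithm approximates the radius $R$ *within a factor $K$* if its output lies between $R$ and $KR$.

**Corollary 1** *Fix $\epsilon>0$. If $P\ne NP$, no polynomial time algorithm approximates the attraction radius in $n$-node synchronous networks within a factor $n^{1-\epsilon}$. The same holds for the $s$-step radius, for every $s\ge2$.*

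**Proof** Fix an integer $c\ge1/\epsilon$. Before building the network, add new vertices to $G$, each adjacent to all other vertices, until $n=2m\ge(2k)^c$. This takes polynomial time and does not change the largest size of an independent set. Now $n^{\epsilon}\ge 2k$. The output of an approximation algorithm is at least $n$ in case 1, and less than $n^{1-\epsilon}\cdot2k\le n$ in case 2. The algorithm therefore decides Independent Set. □

Estimates from below, lying between $R/n^{1-\epsilon}$ and $R$, are excluded as well: they are at least $2k$ in case 1 and less than $2k$ in case 2.

Asynchronous updating needs no change to the network.

**Theorem 3** *The question "Does a given stable vector of a given asynchronous network have attraction radius below a given number $d$?" is NP-hard. If $P\ne NP$, then for no fixed $\epsilon>0$ can this radius be approximated in polynomial time within a factor $n^{1-\epsilon}$.*

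**Proof** The stable vectors of a network are the same under both kinds of updating. In case 1, two synchronous steps send every vector to $u$, so $u$ is the only stable vector. Every asynchronous computation then converges to $u$, and the radius is $n$. In case 2, no computation leaves $(S,S)$, and the radius is less than $2k$. The proofs of Theorem 2 and Corollary 1 use only these two bounds to draw their conclusions. □

This argument applies equally if the update order is a fixed cyclic one, or is chosen favorably, or is uniformly random with convergence required almost surely.

Nor do the results depend on assigning the radius $n$ to a vector that attracts everything. Adjoin a separate component of $n$ nodes, with pairwise weights $1$ and thresholds $n-1$. Its all-active state is stable, while any state with at most $n-2$ active nodes dies out as soon as each node has been updated. The zero vector of the enlarged network never attracts everything, and its radius is at least $n-2$ in case 1 and less than $2k$ in case 2. Padding $G$ until $n\ge(8k)^c$ gives $(2n)^{1-\epsilon}\cdot 2k\le n/2\le n-2$, which is the required gap for $2n$ nodes.

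¹ Consider the energy $\sum_i t_ix_i-\frac12\sum_{i,j}w_{ij}x_ix_j$, which takes finitely many values. It drops when a node is deactivated and does not rise when a node is activated. So there are finitely many deactivations, and hence finitely many changes. The final vector is stable because every node is updated again.

## Acknowledgments

The complexity results above are those of Floréen and Orponen [3]; the contribution of this note is the reduction. It uses several known devices. Negative weights that force stable vectors to encode independent sets, or equivalently cliques or vertex covers, appear in the work of Jagota [7] and of Shrivastava, Dasgupta and Reddy [10]. Two copies of the node set, with connections only between the copies, are a standard tool for relating synchronous and asynchronous updating; see Bruck [1]. Padding to obtain an $n^{1-\epsilon}$ gap is also standard. Qiu et al. [9] use it for a related problem, that of finding a smallest nonzero fixed point of a threshold network.
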